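# Broken adaptive ridge regression and its worst-case signal threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how strong the signal must be for the broken adaptive ridge (BAR) estimator to recover the signs of a sparse coefficient vector. We consider linear models with $p<n$ covariates, $q$ nonzero coefficients, sub-Gaussian errors and a well-conditioned design. The initial ridge estimator is lightly penalized, and the tuning parameters are fixed before the design. For $2\le q\le p/2$ and the best such tuning, the smallest signal that guarantees sign consistency is
$$n^{-1/2}\max\{(pq)^{1/6},q^{1/2}\},$$
up to a factor $p^{o(1)}$. Thresholded least squares needs only a signal of order $(\ln p/n)^{1/2}$. The lower bound holds for one fixed two-point error distribution and for designs arbitrarily close to orthogonal. Moreover, if the penalty diverges more slowly than every power of $p$, there are asymptotically orthogonal designs on which BAR deletes a single coefficient as large as $p^{1/2-\delta}/\sqrt n$, for any fixed $\delta\in(0,1/2)$.

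**Keywords:** Iteratively reweighted ridge; Lower bound; Minimum signal strength; Sign consistency; Skewed errors

## 1. Introduction

A variable selection method is judged largely by the smallest coefficients it can find. When the Gram matrix is well conditioned and the errors are sub-Gaussian, thresholding the least squares estimator finds all coefficients above a multiple of $(\ln p/n)^{1/2}$. The Lasso needs a further irrepresentable condition [14]. Folded concave penalties [4] remove this condition and work at the same signal level as thresholding [10, 13]. For the adaptive Lasso, exact selection can require a signal that is larger by a factor of order $\sqrt q$, where $q$ is the number of nonzero coefficients [12].

We study this question for the broken adaptive ridge (BAR) estimator, which imitates $L_0$ penalization by repeated weighted ridge regressions [5, 9]. Dai et al. [3] proved its oracle property for errors with finite variance. Writing $a_n$ for the smallest nonzero coefficient in absolute value, their condition (C3) asks that $(p/n)^{1/2}/a_n\to0$. Their Lemma 1 also needs a penalty $\lambda_n\gg p$, which with (C3) forces $\sqrt n\,a_n\gg p\sqrt q$. The theory has since been extended to structured coefficients [2], censored data [8, 11] and vector autoregressions [1]. For the Cox model, Kawaguchi et al. [8] recommend $\lambda_n=\ln n$, keep the condition $(p/n)^{1/2}/a_n\to0$, and call for their conditions to be relaxed.

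Since BAR is meant to behave like $L_0$ penalization, one might expect light-tailed errors to turn these powers of $p$ into logarithms. The purpose of this paper is to show that they do not, and to find the correct power.

First, for sub-Gaussian errors and well-conditioned designs, we prove that suitably tuned BAR is sign consistent once $\sqrt n\,a_n$ exceeds a multiple of $\sqrt{\ln p}\,\max\{(pq)^{1/6},q^{1/2}\}$. Second, we prove that this cannot be improved by any power of $p$ when $2\le q\le p/2$. For every sequence of penalties, and every ridge start allowed in [3], we construct a nearly orthogonal design with bounded errors on which BAR fails. Lastly, for diverging penalties of size $p^{o(1)}$, we show that the condition $(p/n)^{1/2}/a_n\to0$ cannot be weakened by any power of $p$, even if $q=1$.

The term $q^{1/2}$ comes from shrinkage bias, much as in [12]. The dependence on $p$ comes from the early iterations, and to our knowledge it has not been observed before. Two of its ingredients are classical. Reweighted ridge iterations drive small coefficients to zero very quickly [6], and asymmetric errors produce biases in nonlinear estimators that accumulate over many parameters [7]. We show that such biases can be arranged to cancel a true signal for several consecutive iterations.

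Section 2 recalls the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Broken adaptive ridge estimator

Let $\mathbf y=\mathbf X\beta_0+\varepsilon$, where $\mathbf X$ is a fixed $n\times p$ matrix with centered columns and $\beta_0$ has $q\ge1$ nonzero entries. Both $p<n$ and $q$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Given $\xi_n\ge0$ and $\lambda_n>0$, set
$$\hat\beta^{(0)}=(\mathbf X^\top\mathbf X+\xi_n I)^{-1}\mathbf X^\top\mathbf y,\qquad
\hat\beta^{(t)}=\arg\min_\beta\Big\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_n\sum_{j=1}^p\beta_j^2/(\hat\beta_j^{(t-1)})^2\Big\}.$$
A coordinate that equals zero remains zero, as in formula (4) of [3]. The BAR estimator is $\hat\beta^*=\lim_t\hat\beta^{(t)}$. We say that BAR *recovers the signs* if this limit exists and $\operatorname{sgn}\hat\beta^*=\operatorname{sgn}\beta_0$, where $\operatorname{sgn}0=0$.

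**Remark 1.** [Effect of skewness] The following informal calculation motivates the lower bound. Measure coefficients in units of $n^{-1/2}$. An orthogonal null variable with least squares estimate $\zeta$ has first iterate close to $\zeta^3/\lambda_n$. If $E\zeta^3\ne0$, then $p$ such iterates have a mean vector of length about $\sqrt p/\lambda_n$. Through weak correlations, they can together explain away a true coefficient of that size. The null variables soon vanish, but the true coefficient may by then be too small to recover. A signal $A$ is safe from this effect if $A\gg\sqrt p/\lambda_n$, and it is safe from shrinkage bias if $A\gg\lambda_n\sqrt q/A$. Balancing the two gives $(pq)^{1/6}$. The main work is to show that no smaller penalty avoids the problem.

## 3. Signal strength required by BAR

We use the following conditions. Condition (C2) is that of [3], and (C1′) strengthens their moment condition.

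- **(C1′)** The errors are independent and identically distributed, and $Ee^{s\varepsilon_1}\le e^{\sigma^2s^2/2}$ for all $s$.
- **(C2)** The eigenvalues of $\Sigma_n=\mathbf X^\top\mathbf X/n$ lie in $(1/C,C)$ for a constant $C>1$.

### 3.1. A sufficient condition

Let $M_n=\sigma\sqrt{\ln p}$, with $p\ge2$, and let $\hat\beta^\circ$ be the least squares estimator under the true submodel.

**Theorem 1** (Upper bound). *Assume (C1′) and (C2). There is a constant $K$, depending only on $C$, with the following property. Suppose that all nonzero $|\beta_{0j}|$ are at least $a_n$, that $\xi_n\|\beta_0\|\le\sigma\sqrt n$, and that $A_n=\sqrt n\,a_n$ satisfies*
$$A_n\ge KM_n\sqrt q,\qquad K\max\Big\{\frac{M_n^3\sqrt p}{A_n},\,M_n^2p^{1/4}\Big\}\le\lambda_n\le\frac{A_n^2}{K\sqrt q}.\tag{1}$$
*Then, with probability at least $1-4/p$, BAR recovers the signs and $\sqrt n\|\hat\beta^*-\hat\beta^\circ\|\le K\lambda_n\sqrt q/A_n$. Condition (1) holds for $\lambda_n=A_n^2/(K\sqrt q)$ whenever*
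$$A_n\ge KM_n\max\{(pq)^{1/6},q^{1/2}\}.\tag{2}$$

**Remark 2.** [Oracle property] Let $p\to\infty$ with $\sigma$ fixed, and take $\lambda_n=KM_n^2p^{1/4}$. If $A_n\gg p^{1/4}\sqrt q\ln p$, then $\sqrt n\|\hat\beta^*-\hat\beta^\circ\|\to0$ in probability. BAR then inherits any normal limit of the oracle estimator.

### 3.2. A matching lower bound

All of our examples use one bounded error distribution, which satisfies (C1′).

- **(E)** $\varepsilon_i=\sqrt2\,(I_i-\pi_0)$, where the $I_i$ are independent Bernoulli variables with mean $\pi_0=1/e$.

**Theorem 2** (Lower bound). *Assume (E), and fix $C>1$ and $\delta\in(0,1/6)$. Let $p\to\infty$, $p<n$, $2\le q\le p/2$, and*
$$a_n=n^{-1/2}p^{-\delta}\max\{(pq)^{1/6},q^{1/2}\}.$$
*Let $\lambda_n>0$ and $\xi_n\ge0$ be any deterministic sequences with $\xi_na_n\le\sqrt n$. Then there are designs satisfying (C2), and vectors $\beta_0$ with exactly $q$ nonzero entries, such that*
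$$\Pr(\text{BAR recovers the signs})\to0 .$$
*The nonzero entries lie in $[a_n,K'a_n]$, where $K'$ depends only on $C$.*

The restriction on $\xi_n$ holds for large $n$ under (C3) of [3]. By Theorem 2, the exponents in (2) are exact. For fixed $q\ge2$, the threshold is $p^{1/6+o(1)}/\sqrt n$.

**Remark 3.** [Tuning over a grid] The design in Theorem 2 depends on $(\lambda_n,\xi_n)$. Given a grid with a fixed number $J$ of such pairs, one can place $J$ examples on disjoint sets of observations, which multiplies $n$, $p$ and $q$ by $J$. BAR then fails at all grid points simultaneously, so cross-validation over the grid also fails.

### 3.3. Slowly growing penalties

The optimal penalty in Theorem 1 is a power of $p$, whereas penalties of order $\ln n$ are common in practice [5, 8]. The next theorem covers them whenever $p$ grows like a power of $n$.

**Theorem 3.** *Assume (E), and fix $\delta\in(0,1/2)$. Let $p\to\infty$ with $p<n$, and let the deterministic sequences $\lambda_n,\xi_n,a_n$ satisfy*
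$$\lambda_n\to\infty,\quad \ln\lambda_n=o(\ln p),\quad \sqrt n\,a_n\to\infty,\quad \sqrt n\,a_n\le p^{1/2-\delta},\quad \xi_na_n\le\sqrt n .$$
*Then there are designs with $\|\Sigma_n-I\|\to0$ such that, for $\beta_0=(a_n,0,\dots,0)^\top$,*
$$\Pr\big(\lim_{t\to\infty}\hat\beta_1^{(t)}=0\big)\to1 .$$

For example, with $p=\lfloor n/2\rfloor$ and $\lambda_n=\ln n$, BAR can delete the only relevant variable although its $t$-statistic is of order $n^{0.49}$.

## 4. Discussion

We have found the worst-case signal threshold for sign consistency of BAR, up to a factor $p^{o(1)}$, under (C1′) and (C2) with $2\le q\le p/2$. It is far below the level assumed in [3], but it is still polynomial in $p$. Any guarantee for BAR at the level $(\ln p/n)^{1/2}$ must therefore use more than light tails and bounded eigenvalues, or change how the method is started or tuned.

The examples that produce the dependence on $p$ use skewed errors and many covariates supported on few observations. They say nothing about symmetric errors or designs with bounded entries. The lower bounds also do not cover heavily penalized ridge starts, or data-driven tuning beyond Remark 3.

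Two exponents remain undetermined. One is the threshold under the best tuning when $q=1$. The other is the threshold for the full oracle property, including asymptotic normality. For fixed $q\ge2$, our results place the latter between $p^{1/6}/\sqrt n$ and $p^{1/4}/\sqrt n$, up to factors $p^{o(1)}$.

## Appendix A. Proofs of the theorems

We drop the subscript $n$ and rescale. Put
$$Z=(z_1,\dots,z_p)=\mathbf X/\sqrt n,\quad \theta=\sqrt n\beta_0,\quad b^{(t)}=\sqrt n\hat\beta^{(t)},\quad A=\sqrt n\,a,\quad \xi'=\xi/n .$$
Then $b^{(0)}$ solves $Z^\top(y-Zb)=\xi'b$, and $b^{(t)}=g(b^{(t-1)},y)$, where
$$g(b,y)=\Gamma^2Z^\top(I+Z\Gamma^2Z^\top)^{-1}y,\qquad \Gamma=\operatorname{diag}(b)/\sqrt\lambda .$$
Write $r^{(t)}=y-Zb^{(t)}$, and let $\circ$ denote the entrywise product.

**Lemma 1.** *Let $b^+=g(b,y)$ and $r=y-Zb^+$.*

*(a) The vector $b^+$ is the unique solution of $b_j^+=b_j^2\,z_j^\top(y-Zb^+)/\lambda$, $1\le j\le p$. Moreover, $\|r\|\le\|y\|$ and $\|Zb^+\|\le\|y\|$.*

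*(b) The map $g$ is smooth, and $\|Z\,db^+\|\le\|dy\|+\lambda^{-1/2}\|db\circ Z^\top r\|$.*

**Proof.** Let $W=(I+Z\Gamma^2Z^\top)^{-1}$. Then $r=Wy$ and $0\preceq W\preceq I$, and $I+\Gamma^2Z^\top Z$ is invertible. This gives (a). Differentiation gives
$$Z\,db^+=(I-W)\,dy+2WZ\Gamma\,(d\Gamma)\,Z^\top r .$$
The singular values of $WZ\Gamma$ have the form $s/(1+s^2)\le1/2$, which gives (b). ∎

In Lemmas 2–4 we assume (E), $p\to\infty$, $\lambda\to\infty$, $A\to\infty$ and $\xi'A\le1$. Thus $\omega=1/(1+\xi')\to1$. Assertions are for all large $n$.

A *contrast* is a centered unit vector $u$, and its *noise* is $u^\top\varepsilon$. The *pair* contrast $(1,-1)/\sqrt2$ has noise in $\{0,\pm1\}$, and each nonzero value has probability $\pi_1=\pi_0(1-\pi_0)$. For the *triple* contrast $(2,-1,-1)/\sqrt6$, enumeration shows that the noise $\zeta$ satisfies
$$Ef(\zeta)=\pi_1(1-2\pi_0)\{f(2/\sqrt3)-2f(1/\sqrt3)\}\quad\text{for odd }f.\tag{A.1}$$

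Let $\psi(x)=x^2/(x^2+\lambda)$. For a number $z$ and an *input* sequence $F=(F_t)_{t\ge0}$, define
$$\phi_0(z;F)=\omega(z+F_0),\qquad \phi_t(z;F)=\psi\{\phi_{t-1}(z;F)\}(z+F_t).\tag{A.2}$$
When $F=0$, these are the BAR iterates for a unit column orthogonal to all others. By induction, for fixed $t$ and uniformly over bounded $z$,
$$\phi_t(z;0)=w_t\{z^{2^{t+1}-1}+o(1)\},\qquad w_t=\lambda^{-(2^t-1)}.\tag{A.3}$$
Note that $w_t=w_{t-1}^2/\lambda$.

Let $V$ be a matrix with $d\ge2$ rows and centered columns. Let $\bar b^{(t)}$ be the BAR iterates for the design $V$ and a response of pure noise. We call $V$ a *$k$-step block with read-out $c$* if its singular values tend to 1, $k\ln d=o(\ln p)$, and
$$c^\top E\bar b^{(t)}=1,\qquad t=1,\dots,k .$$
We always have $E\bar b^{(0)}=0$, because the ridge estimator is linear.

**Lemma 2.** *For each fixed $k\ge1$, there is a $k$-step block of fixed size, with orthonormal columns and $\|c\|=O(1/w_k)$.*

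**Proof.** Each cumulant of a Bernoulli variable is a nonzero polynomial in $\pi_0$ with integer coefficients. Since $1/e$ is transcendental, the cumulants $\mathrm{cum}_r$ of $\varepsilon_1$ are nonzero for all $r\ge2$.

Let $d_0=2^{k+1}-1$, and put $P_r(v)=\sum_iv_i^r$ for $v\in\mathbb R^{d_0}$. The Jacobian of $(P_1,\dots,P_{d_0})$ is a multiple of the Vandermonde determinant, so it is nonzero at a contrast with distinct entries. Hence the values of $(P_3,\dots,P_{d_0})$ on the set of contrasts, $\{P_1=0,P_2=1\}$, contain an open set.

For a contrast $v$ and $r\ge3$, the moment $E(v^\top\varepsilon)^r$ equals $\mathrm{cum}_rP_r(v)$ plus a polynomial in $P_3,\dots,P_{r-1}$. The moments of orders $2^{t+1}-1$, $1\le t\le k$, are therefore linearly independent functions of $v$. So there are contrasts $v_1,\dots,v_k$ for which the matrix $\{E(v_j^\top\varepsilon)^{2^{t+1}-1}\}_{t,j}$ is invertible.

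Place these contrasts on disjoint observations to form $V$. By (A.3), the equations for $c$ have this matrix, up to $o(1)$, and right-hand sides $1/w_t\le1/w_k$. ∎

**Lemma 3.** *Suppose that $\ln\lambda=o(\ln p)$, and let $k$ be the least integer with $\lambda^{2^{k-2}}\ge p$. There is a $k$-step block with $\|c\|\le p^{o(1)}$.*

**Proof.** We have $k\to\infty$ and $\ln\lambda<2^{3-k}\ln p$. Call a quantity *moderate* if it is at most $\lambda^{k^{O(1)}}$, with an absolute constant in the exponent. A moderate $x\ge1$ satisfies $k\ln x=o(\ln p)$. It therefore suffices to make $d$ and $\|c\|$ moderate.

*Step 1: an ideal system.* We build a list of layers. Layer $h$ has pair or triple noise $\zeta$, an input $F^h$ and an output $o^h$, related by
$$F^h=\sum_{h'<h}\mu_{hh'}o^{h'},\qquad o^h_t=E\phi_t(\zeta;F^h).$$
All inputs and outputs vanish at $t=0$. Let $e_j$ be the sequence equal to 1 at $t=j$ and 0 elsewhere. We shall express $e_1,\dots,e_k$ as linear combinations of outputs.

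In a pair layer, the branch $\zeta=0$ is identically zero. The branch $\zeta=\pm1$ is zero from the first time at which the input equals $\mp1$.

Layer 1 is a triple layer with input 0. By (A.1) and (A.3), $o^1_1\asymp1/\lambda$ and $o^1_2/o^1_1\sim7/(3\lambda^2)$.

Layer 2 is a pair layer with input $o^1/o^1_1$. Only its branch $\zeta=1$ survives at $t=1$, so $o_1^2\sim2\pi_1/\lambda$ and $o^2_2/o^2_1\sim2/\lambda^2$.

Since $7/3\ne2$, some combination of $o^1$ and $o^2$, with coefficients $O(\lambda^3)$, equals 1 at $t=1$ and $-1$ at $t=2$. Give this input to layer 3, a pair layer. Its output is exactly $2\pi_1\psi(\omega)e_1$.

Suppose now that $e_1,\dots,e_j$ are available. Add a pair layer with input
$$F=8\lambda(e_1+\dots+e_{j-1})+e_j,$$
and call its output $o$. Its branch $\zeta=-1$ vanishes from time $j$ on. On the branch $\zeta=1$ we have $\phi_t\ge1/2$ for $t<j$, because $\psi(1/2)\ge1/(5\lambda)$. Thus $2/(5\lambda)\le\phi_j\le2$. Since $\phi_t=\psi(\phi_{t-1})$ for $t>j$, there is an absolute constant $c_0>0$ with
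$$\phi_{j+1}\ge c_0\lambda^{-3},\qquad c_0\lambda^{-7}\le\phi_{j+2}\le\phi_{j+1}/2 .$$

Let $\tau=o-\sum_{t\le j}o_te_t$. Add another pair layer with input $F-\tau/\tau_{j+2}$, and call its output $o'$. It agrees with the previous layer up to time $j$. At time $j+1$ its output is $o_{j+1}(1-\tau_{j+1}/\tau_{j+2})$, whose absolute value is at least $\pi_1c_0\lambda^{-3}$. At time $j+2$ its input is $-1$, so its output is zero from then on. Consequently
$$e_{j+1}=\Big(o'-\sum_{t\le j}o'_te_t\Big)\Big/o'_{j+1}.$$

The construction uses $G=2k+1$ layers, and all inputs are bounded by $\lambda^8$. Each induction step multiplies the bound on the sum of the absolute coefficients by at most $k\lambda^{O(1)}$. Hence $\mu=1+\sum|\mu_{hh'}|$ is moderate, and so are the coefficients that represent $e_1,\dots,e_k$.

*Step 2: a design that realizes the system.* Let $Q$ be a moderate integer, chosen below. For layer $h$, take a set $L_h$ of $Q^{G+1-h}$ contrasts of its type. Place all contrasts on disjoint observations, and let $U$ be the matrix that they form. Define
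$$N_{ij}=\mu_{hh'}/|L_{h'}|\quad(i\in L_h,\ j\in L_{h'},\ h'<h),$$
with all other entries zero, and put $V=U(I-N)$. Then $\|N\|\le\mu Q^{-1/2}$. The absolute row sums of $N$ are at most $\mu$, and its absolute column sums are at most $\mu/Q$.

Let $\zeta=U^\top\varepsilon$ and $\varrho^{(t)}=\zeta-(I-N)\bar b^{(t)}$. The normal equations say precisely that
$$\bar b_j^{(t)}=\phi_t(\zeta_j;\hat F^j),\qquad \hat F^j_t=(N\bar b^{(t)})_j-(N^\top\varrho^{(t)})_j .$$
Below, $W_1,W_2,W_3$ denote moderate numbers that do not depend on $Q$.

Put $f=\|N^\top\varrho^{(t)}\|_\infty$. Since $|\zeta_j|\le2$, induction over the layers gives $\|\bar b^{(t)}\|_\infty\le(2\mu)^G(2+f)$. Therefore
$$f\le(\mu/Q)(2+2\mu\|\bar b^{(t)}\|_\infty)\le W_1(2+f)/Q,$$
so $f\le4W_1/Q$ once $Q\ge2W_1$.

The function $\psi$ is 1-Lipschitz, and the ideal inputs are bounded by $\lambda^8$. Hence (A.2) gives, for $j\in L_h$ and $t\le k$,
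$$|\phi_t(\zeta_j;\hat F^j)-\phi_t(\zeta_j;F^h)|\le\lambda^{9(k+1)}\max_{s\le k}|\hat F^j_s-F^h_s| .$$
Let $D_h$ be the largest difference, over $0\le t\le k$, between $o^h_t$ and the average of $\bar b^{(t)}$ over $L_h$. The variables $\phi_t(\zeta_j;F^h)$, $j\in L_h$, are independent, have mean $o_t^h$, and are bounded by $\lambda^9$. It follows that
$$ED_h\le W_2\Big(Q^{-1/2}+\sum_{h'<h}ED_{h'}\Big),\qquad\text{and so}\qquad \max_hED_h\le W_3Q^{-1/2}.$$

In the representation of $e_j$, replace each output by the corresponding layer average. This gives a vector $c_j$ whose norm has a moderate bound independent of $Q$. Choose a moderate $Q$ so large that $\|N\|\to0$ and
$$|c_j^\top E\bar b^{(t)}-1_{\{t=j\}}|\le1/(2k),\qquad 1\le j,t\le k .$$
The matrix $(c_j^\top E\bar b^{(t)})$ then has an inverse of norm at most 2. So a combination of the $c_j$ is a read-out of moderate norm. Finally, $d\le3GQ^G$ is moderate. ∎

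We next attach blocks to a signal. Fix $\gamma\in(0,1/8]$ and $\epsilon>0$. Let $V$ be a $k$-step block with read-out $c$, let $R\ge\max(1,\|c\|)$, and let $H\asymp A$. Take
$$m=\lceil(HR)^2p^{\epsilon}\rceil$$
copies $V_1,\dots,V_m$ of $V$ and two pair contrasts $u_0,u_1$, all on disjoint observations. Let $\zeta_0,\zeta_1$ be the noises of $u_0,u_1$.

The *masked design* has null columns $V_i+(H/m)u_0c^\top$, $1\le i\le m$. Its true columns $Z_S$ take one of two forms:

- (I) the single column $u_0$, with coefficient $H$;
- (II) the columns $u_0-\gamma u_1$ and $u_1$, with coefficients $H$ and $\gamma H+\vartheta$, where $|\vartheta|\le3$.

In both forms $y=Hu_0+\vartheta u_1+\varepsilon$, with $\vartheta=0$ in (I). The coupling term has spectral norm at most $HR/\sqrt m\to0$. So the singular values of the design are within $o(1)$ of 1 in (I), and within $\gamma+o(1)$ of 1 in (II).

Let $b_{[i]}^{(t)}$ be the part of the iterate that belongs to copy $i$, and put
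$$s_t=\frac Hm\sum_{i=1}^mc^\top b_{[i]}^{(t)},\qquad \tilde y_t=(H-s_t+\zeta_0)u_0+(\vartheta+\zeta_1)u_1 .$$
By the normal equations, step $t$ updates the true coordinates exactly as it would for the design $Z_S$ alone with response $\tilde y_t$.

**Lemma 4** (Masking). *There is an event $\mathcal E$, not depending on $\vartheta$, such that $\Pr(\mathcal E)\to1$ and $\|\tilde y_t\|\le6$ on $\mathcal E$ for $t=1,\dots,k$.*

**Proof.** Put $\rho_t=u_0^\top r^{(t)}$ and $\Delta=\max\{|s_0|,|s_1-H|,\dots,|s_k-H|\}$. For $1\le t\le k$, Lemma 1(a) gives $|\rho_t|\le\|\tilde y_t\|\le\Delta+5$. At $t=0$ we have $Z_S^\top r^{(0)}=\xi'b_S^{(0)}$, and $u_0$ lies in the span of $Z_S$. So $|\rho_0|=O(\xi'\|\tilde y_0\|)$. Since $\xi'H=O(1)$,
$$\max_{0\le t\le k}|\rho_t|=O(1+\Delta).$$

Let $\varepsilon_{[i]}$ be the errors of copy $i$, and let $\bar b_{[i]}^{(t)}$ be the iterates for the design $V$ and response $\varepsilon_{[i]}$. By the normal equations, step $t$ updates $b_{[i]}$ as it would for the design $V$ with response
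$$\varepsilon_{[i]}+(H\rho_t/m)V(V^\top V)^{-1}c .$$
The added term has norm at most $2HR|\rho_t|/m$. For the design $V$, the ridge step is 2-Lipschitz in the response, and Lemma 1 gives
$$\|g(b,y)-g(b',y')\|\le2\|y-y'\|+4\|y'\|\,\|b-b'\| .$$
Since $\|\varepsilon_{[i]}\|\le\sqrt{2d}$ and $k\ln d=o(\ln p)$, iteration yields
$$\|b_{[i]}^{(t)}-\bar b_{[i]}^{(t)}\|\le p^{o(1)}(HR/m)(1+\Delta),\qquad t\le k.\tag{A.4}$$

Let $\mathcal E$ be the event that
$$\Big|\frac Hm\sum_ic^\top(\bar b_{[i]}^{(t)}-E\bar b^{(t)})\Big|\le\frac12\qquad\text{for }0\le t\le k .$$
The copies are independent and $\|\bar b_{[i]}^{(t)}\|\le2\sqrt{2d}$. By Chebyshev's inequality, $\Pr(\mathcal E^c)=O(kd\,p^{-\epsilon})\to0$. On $\mathcal E$, the definition of a read-out and (A.4) give
$$\Delta\le1/2+p^{-\epsilon+o(1)}(1+\Delta).$$
Hence $\Delta\le1$, and the lemma follows. ∎

**Proof of Theorem 1.** Let $S$ be the true support, and put
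$$\theta^\circ=\sqrt n\hat\beta^\circ,\qquad u=Z^\top(y-Z\theta^\circ),\qquad M=4CM_n .$$
Note that $u_S=0$. The entries of $(\theta^\circ-\theta)_S$, $u_{S^c}$ and $b^{(0)}-Eb^{(0)}$ are $2p$ linear forms in $\varepsilon$, each with coefficient norm at most $\sqrt C$. Also $\|Eb^{(0)}-\theta\|\le C\xi'\|\theta\|\le C\sigma$. By (C1′) and a union bound, with probability at least $1-4/p$,
$$\max\{\|\theta^\circ-\theta\|_\infty,\|u\|_\infty,\|b^{(0)}-\theta\|_\infty\}\le M .$$
We work on this event. Put
$$B=5C\lambda\sqrt q/A+2C^2M^3\sqrt p/\lambda .$$
If $K$ is large enough, (1) implies
$$M\le A/4,\quad B\le A/4,\quad M(M+CB)\le\lambda/2,\quad 6\sqrt{C\lambda}/A\le1/2.\tag{A.5}$$

Let $\mathcal H$ be the box defined by $|b_j-\theta_j|\le A/2$ on $S$ and $|b_j|\le M$ off $S$. It contains $b^{(0)}$. Take $b\in\mathcal H$ with no zero entry, and set $D=\lambda\operatorname{diag}(b_j^{-2})$ and $v=D^{-1}u$. Then
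$$(\Sigma+D)(b^+-\theta^\circ-v)=-D\theta^\circ-\Sigma v .$$
Since $\|(\Sigma+D)^{-1}\|\le C$ and $\|D\theta^\circ\|\le5\lambda\sqrt q/A$,
$$\|b^+-\theta^\circ\|\le5C\lambda\sqrt q/A+2C^2M\sqrt p\,\|b_{S^c}\|_\infty^2/\lambda\le B.\tag{A.6}$$
By continuity, (A.6) holds on all of $\mathcal H$. It follows that $\|Z^\top r\|_\infty\le M+CB$. Lemma 1(a) and (A.5) then give $|b_j^+|\le|b_j|/2$ for $j\notin S$. Thus $g$ maps $\mathcal H$ into itself, and $\|b^{(t)}_{S^c}\|_\infty\le2^{-t}M$.

For $j\in S$ and $b\in\mathcal H$, we have $|z_j^\top r|=\lambda|b_j^+|/b_j^2\le6\lambda/A$. Integrating Lemma 1(b) along the segment from $b^{(t)}$ to $b^{(t+1)}$ gives, for fixed $n$,
$$\|b^{(t+2)}-b^{(t+1)}\|\le\tfrac12\|b^{(t+1)}-b^{(t)}\|+O(2^{-t}).$$
The increments are summable, so the iterates converge. The limit lies in $\mathcal H$ and vanishes off $S$, so it has the correct signs. The error bound follows from (A.6).

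The last assertion follows by substitution, using
$$p^{1/8}q^{1/4}=\{(pq)^{1/6}\}^{3/4}(q^{1/2})^{1/4}\le\max\{(pq)^{1/6},q^{1/2}\}.\qquad∎$$

In the remaining proofs we specify only some of the columns. Since $p\le n-1$, the design can be completed with orthonormal contrasts orthogonal to those columns. The iteration decouples over mutually orthogonal groups of columns, so the completion does not affect the coordinates under study. Any further true variables that are needed are placed in the completion, with coefficient $A$.

**Proof of Theorem 3.** Use form (I) with $H=A$, the block of Lemma 3, $R=p^{o(1)}$ and $\epsilon=\delta$. This takes $md+4\le p^{1-\delta+o(1)}$ observations and no more columns. The response on these observations has norm at most $3\sqrt p$.

On $\mathcal E$, Lemma 1(a) gives $|b_1^{(1)}|\le6$, and $|b_1^{(t)}|\le6(b_1^{(t-1)})^2/\lambda$ for $2\le t\le k$. Hence
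$$6|b_1^{(k)}|/\lambda\le(36/\lambda)^{2^{k-1}}\le\lambda^{-2^{k-2}}\le1/p .$$
For every $t>k$, Lemma 1(a) gives $|b_1^{(t)}|\le3\sqrt p\,(b_1^{(t-1)})^2/\lambda$. By induction, $|b_1^{(t)}|\le|b_1^{(t-1)}|/2$ for all $t>k$. ∎

**Proof of Theorem 2.** Choose $\gamma\in(0,1/8]$ with $(1-2\gamma)^{-2}<C$, and let $K'=2/\gamma$. Every design below then satisfies (C2).

It suffices to show that the infimum of the recovery probability over admissible $(\mathbf X,\beta_0)$ tends to zero. By passing to subsequences, we may assume that $\ln q/\ln p\to\kappa\in[0,1]$. We may also assume that either $\lambda$ is bounded, or $\lambda\to\infty$ and $\ln\lambda/\ln p\to\ell\in[0,\infty]$. Then $A=p^{\alpha+o(1)}$, where
$$\alpha=\max\{(1+\kappa)/6,\kappa/2\}-\delta>0 .$$
In Cases 2–4 we assume that $\lambda\to\infty$.

*Case 1: $\lambda$ is bounded.* Fix an integer $L\ge4\sup\lambda$. Take a null column, orthogonal to all others, that is the normalized sum of $L$ disjoint pair contrasts. With probability $\pi_1^L$ its noise is $\sqrt L$. In that event, (A.2) shows by induction that all its iterates are at least $\sqrt L/2$. Among $\lceil\ln p\rceil$ copies on disjoint observations, this happens at least once with probability tending to 1.

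*Case 2: $\ell>2\alpha-\kappa/2$.* Here $\lambda\sqrt q/A^2\to\infty$. Give all $q$ true variables the coefficient $A$. Choose their columns so that the inverse Gram matrix $\Omega$ has unit diagonal, has $\Omega_{1j}=\Omega_{j1}=\gamma/\sqrt{q-1}$ for $j>1$, and is zero elsewhere.

With probability tending to 1, all entries of $\theta^\circ$ are at most $2A$. A limit $b$ with positive entries on $S$ would satisfy $b_S=\theta_S^\circ-\lambda\Omega\,(1/b_j)_{j\in S}$. This gives $b_j\le2A$ for all $j\in S$, and then
$$b_1\le2A-\lambda\gamma\sqrt{q-1}/(2A)<0,$$
which is a contradiction.

*Case 3: $\ell\le2\alpha-\kappa/2$ and $\alpha<\kappa/2$.* Here $\lambda\le A^2$. Let $q'=\lceil A^2\ln p\rceil$, and take disjoint pair contrasts $u_0,\dots,u_{q'}$ with noises $\zeta_i$. The true columns are $u_1,\dots,u_{q'}$, each with coefficient $A$. There is one null column, $z_0=u_0+\gamma q'^{-1/2}\sum_{i\ge1}u_i$.

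Put $y_i=A+\zeta_i\in[A/2,2A]$. At each step, the normal equations give
$$b_i=\psi_i\Big(y_i-\frac{\gamma b_0}{\sqrt{q'}}\Big),\qquad
b_0=\frac{\zeta_0+\gamma q'^{-1/2}\sum_{i\ge1}(1-\psi_i)y_i}{1+\gamma^2q'^{-1}\sum_{i\ge1}(1-\psi_i)+D_0}.$$
At step 0, $\psi_i=\omega$ and $D_0=\xi'$. At step $t\ge1$, $\psi_i=\psi(b_i^{(t-1)})$ and $D_0=\lambda/(b_0^{(t-1)})^2$.

Suppose that $\zeta_0=1$. Then $0\le b_0\le1+2\gamma A\sqrt{q'}$ at every step, so $|b_i|\le2A$. For $t\ge1$, this gives $1-\psi_i\ge\lambda/(5A^2)$. The numerator of $b_0$ is therefore at least $\gamma\lambda\sqrt{q'}/(10A)\ge12\lambda$. Now $b_0^{(0)}\ge1/3$, and $b_0^{(t-1)}\ge1/3$ implies $b_0^{(t)}\ge12\lambda/(2+9\lambda)\ge1/3$. So the null variable is never removed.

Take $\lceil\ln p\rceil$ copies on disjoint observations. They fit because $2\alpha<\kappa\le1$, and with probability tending to 1 one of them has $\zeta_0=1$.

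*Case 4: $\ell\le2\alpha-\kappa/2$ and $\alpha\ge\kappa/2$.* Now $\alpha=(1+\kappa)/6-\delta$. It follows that $\kappa<1/2$, $\alpha<1/4$ and $\ell<1/2-\alpha$. If $\ell=0$, the construction for Theorem 3 applies. Assume therefore that $\ell>0$.

Put $x_t=(2^t-1)\ell$, and let $k\ge1$ be the largest integer with $\alpha+x_k<1/2$. Since $x_{k+1}=2x_k+\ell\ge1/2-\alpha$,
$$\nu_0:=\alpha-x_k-\ell/2\le3\alpha/2-1/4<\kappa/4 .$$
If $\nu_0<0$, put $\nu=0$. If $\nu_0\ge0$, then $2\alpha+2x_k+\nu_0=4\alpha-\ell-\nu_0<1$, and we choose $\nu\in(\nu_0,\kappa)$ close to $\nu_0$. In both cases there is $\epsilon>0$ such that
$$\nu>\nu_0,\qquad 2\alpha+2x_k+\nu+\epsilon<1.\tag{A.7}$$
Use form (II) with $H=2A/\gamma$, the block of Lemma 2, and $R\asymp1/w_k$. Let $b_1$ and $b_2$ be the coordinates of $u_0-\gamma u_1$ and $u_1$. We show that $b_2$ can be driven to zero.

First consider the null coordinates. At all times $|\rho_t|\le\|y\|=O(\sqrt m)$. The block has orthonormal columns, so each null coordinate follows (A.2) with bounded noise and an input of size at most $HR|\rho_t|/m=o(1)$. These coordinates are therefore $O(w_k)$ at time $k$, and they decrease in absolute value afterwards. Hence
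$$|s_t|=O(A)\quad\text{and}\quad\|\tilde y_t\|=O(A),\qquad\text{uniformly in }t\ge k.\tag{A.8}$$

On $\mathcal E$, Lemmas 1(a) and 4 give $\|b_S^{(1)}\|\le6/(1-\gamma)<7$, and then
$$|b_1^{(k)}|=O(w_{k-1}),\qquad |b_2^{(k)}|=O(|b_2^{(1)}|w_{k-1}).$$
By (A.8), $|b_1^{(k+1)}|=O(w_kA)$. The normal equation for the second coordinate is
$$b_2^{(t)}=\psi(b_2^{(t-1)})\,(\vartheta+\zeta_1+\gamma b_1^{(t)}).\tag{A.9}$$

Put $\eta=7p^{-\nu}$. On $\mathcal E\cap\{|b_2^{(1)}|\le\eta\}$, equation (A.9) gives
$$A|b_2^{(k+1)}|/\lambda=O\{\eta^2w_kA(1+w_kA)/\lambda\}=o(1),$$
because $\eta w_kA/\sqrt\lambda=p^{\nu_0-\nu+o(1)}\to0$. For later $t$, Lemma 1(a) and (A.8) give $|b_2^{(t+1)}|=O\{A(b_2^{(t)})^2/\lambda\}$, uniformly in $t$. Thus $b_2^{(t)}\to0$ on this event.

If $\nu=0$, the event is $\mathcal E$ itself, and we are done by taking $\vartheta=0$.

If $\nu>0$, fix an outcome in $\mathcal E$ and vary $\vartheta$ over $[-3,3]$. At $t=1$ and $\vartheta=\pm3$, the second factor in (A.9) has the sign of $\vartheta$. By continuity, $b_2^{(1)}$ vanishes at some $\vartheta$.

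The entries of $Z^\top r^{(1)}$ are bounded uniformly in $\vartheta$. For the true columns this follows from Lemma 4. For the null columns it holds because their noises, inputs and coordinates are bounded. Since $\|db^{(0)}/d\vartheta\|\le2$, Lemma 1(b) shows that $b_2^{(1)}$ is Lipschitz in $\vartheta$ with a bounded constant. The set of $\vartheta$ with $|b_2^{(1)}|\le\eta$ therefore has length at least a constant multiple of $\eta$. By Fubini's theorem, some deterministic $\vartheta$ satisfies
$$\Pr(\mathcal E\cap\{|b_2^{(1)}|\le\eta\})\ge c_1p^{-\nu}$$
for a constant $c_1>0$.

Take $\lceil p^\nu\ln p\rceil$ copies of this masked design on disjoint observations. They contain at most $q$ true variables because $\nu<\kappa$. By (A.7), they use $o(p)$ observations and columns. The copies are independent, so with probability tending to 1 a true coefficient converges to zero in at least one of them. ∎
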